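\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{nosep,label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\title{Stable Patterns near the Partial Contraction Threshold:\\ How Many Equally Diffusing Species Are Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

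\begin{abstract}
A reaction-diffusion system with unit diffusion rates is partially contractive, and so forms no pattern, when the Euclidean matrix measure of its reaction Jacobian is uniformly below the second Neumann eigenvalue $\lambda_2$. We ask how far this bound can be raised before a \emph{stable} steady pattern becomes possible.

We work on a fixed smooth bounded domain on which $\lambda_2$ is simple. First, in dimensions two and three, and under a nondegeneracy assumption on the critical points of the second eigenfunction, we prove that a stable pattern under the bound $\lambda_2+\eps$ requires at least a constant times $\log(1/\eps)$ and $\eps^{-1/3}$ species, respectively, as $\eps\to0$. Second, we construct systems that attain both orders. On an interval, a bounded number of species suffices. The constructed reactions are affine except for one exponential term, and the domain may be convex.
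\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
Cisneros-Velarde, Jafarpour and Bullo~\cite{CJB} develop partial contraction on Hilbert spaces and use it to exclude pattern formation on convex domains. For $n$ species with unit diffusion rates,
\begin{equation}\label{eq:rd}
\partial_t u=\Delta u+f(u)\ \text{ in }\Omega\subset\R^m,\qquad \partial_\nu u=0\ \text{ on }\partial\Omega,
\end{equation}
their Theorem~5.1, which recovers a theorem of Arcak~\cite{Arcak}, shows that all solutions become spatially uniform if
\begin{equation}\label{eq:excess}
\mu_2\big(Df(y)-\lambda_2I_n\big)\le\eps\qquad\text{for all }y\in\R^n
\end{equation}
holds with some $\eps<0$. The reaction $f(y)=\lambda_2y$ has nonconstant steady states, so this conclusion fails at $\eps=0$. These steady states, however, are unstable, because the spatial mean grows like $e^{\lambda_2t}$.

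If the aim is to exclude stable patterns, there is reason to expect a much better theorem. Equal diffusion rates rule out Turing bifurcations. Moreover, for $n=1$ on a convex domain there is no stable pattern for any $\eps$~\cite{CH,Matano}. We determine, in order of magnitude, how much improvement is possible. The answer is governed by the number of species and the dimension of the domain.

\paragraph*{Literature review}
Conditions for spatial uniformity in terms of $\lambda_2$ go back at least to Conway, Hoff and Smoller~\cite{CHS}. Besides~\cite{Arcak,CJB}, contraction-based versions appear in~\cite{AS,SS}. These conditions exclude all patterns, whether stable or not.

The instability theorem of Casten and Holland~\cite{CH} and Matano~\cite{Matano} extends to cooperative systems~\cite{KW} and gradient systems~\cite{JM} on convex domains. A quantitative form for scalar equations is given in~\cite{Nordmann}. These results rest on an order or variational structure, which~\eqref{eq:excess} does not provide.

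In the other direction, Vastano et al.~\cite{VPHS} computed finite-amplitude steady patterns with equal diffusion rates. Ninomiya~\cite{Ninomiya} found, also for equal rates, nonconstant steady states arbitrarily close to an asymptotically stable equilibrium of the kinetics. Haas and Goldstein~\cite{HG} showed numerically that additional species tend to reduce the diffusion contrast needed for a Turing instability. We know of no earlier instability theorem for general systems in the range $\eps>0$, and of no construction of stable patterns for~\eqref{eq:rd} on a fixed convex domain with $\eps$ arbitrarily small.

\paragraph*{Contributions}
Fix a smooth bounded domain on which $\lambda_2$ is simple, let $\eps>0$ be small, and put
\[
\N_1(\eps)=1,\qquad \N_2(\eps)=\log(1/\eps),\qquad \N_m(\eps)=\eps^{-(m-2)/m}\quad(m\ge3).
\]
The constants $c,C>0$ below depend on the domain.

First, let $m\in\{2,3\}$ and assume that the second eigenfunction satisfies the nondegeneracy condition (A2) of Section~\ref{sec:prelim}. We prove that, under~\eqref{eq:excess}, every pattern with fewer than $c\,\N_m(\eps)$ species is unstable. No further structure is imposed on $f$.

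Second, in every dimension, we construct a reaction with at most $C\N_m(\eps)$ species that satisfies~\eqref{eq:excess} and has an exponentially stable pattern.

Finally, we combine the two results. Under the same assumptions, the smallest excess $\eps$ at which $n$ species can form a stable pattern is $e^{-\Theta(n)}$ in the plane and $\Theta(n^{-3})$ in space, as $n\to\infty$. On an interval the infimum is zero for all large $n$.

\paragraph*{Paper organization}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} gives the construction. Section~\ref{sec:appl} applies them to the threshold, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Notation and standard results}

The domain $\Omega\subset\R^m$ is bounded and connected, with $C^\infty$ boundary and outer normal $\nu$. Integrals over $\Omega$ are normalized so that $\int1=1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\|\cdot\|$ for the $L^2$ norm and for Hilbert space operator norms. Inner products are linear in the second argument. The matrix measure $\mu_2(J)$ is the largest eigenvalue of $(J+J^\top)/2$. \emph{The positive constants $c,C$, and the constants implicit in $O(\cdot)$, depend only on $\Omega$.} In particular, they never depend on $n$.

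Let $A=-\Delta$ with Neumann conditions, acting componentwise. Its scalar eigenvalues are $0=\lambda_1<\lambda_2\le\lambda_3\le\cdots$, with real orthonormal eigenfunctions $\phi_k$ and $\phi_1=1$. We abbreviate $\lambda=\lambda_2$ and $\phi=\phi_2$, and write $w^{(k)}=\int\phi_kw$. We use the following facts.
\begin{enumerate}[label=(F\arabic*)]
\item The semigroup $e^{-tA}$ has a nonnegative symmetric kernel and is nonexpansive on each $L^p$. Moreover, $\|e^{-tA}w\|_\infty\le Ct^{-m/2}\|w\|_1$ for $0<t\le1$~\cite{Davies}.
\item If $\int w=0$, then $\|w\|_{H^2}\le C\|Aw\|$ for $w$ in the domain of $A$, and $\|w\|_6\le C\|\nabla w\|$ for $w\in H^1$ when $m\le3$. The constants do not depend on the number of components of $w$.
\item If $S$ is a trace class operator with eigenvalues $s_j$, then $\sum_j|s_j|\le\|S\|_{\rm tr}$. If no $s_j$ equals $1$, then $\|(I-S)^{-1}\|\le e^{\|S\|_{\rm tr}}/\prod_j|1-s_j|$~\cite[Chapters II and V]{GK}.
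\end{enumerate}

\subsection{Patterns and assumptions on the domain}

\begin{definition}[Stable and unstable patterns]
Let $f\in C^1(\R^n;\R^n)$. A \emph{pattern} is a nonconstant steady state $u\in C^2(\Ob;\R^n)$ of~\eqref{eq:rd}. Its linearization is $L=-A+Df(u(\cdot))$ on $L^2(\Omega;\Cc^n)$. The pattern is \emph{stable} if all eigenvalues of $L$ have negative real part, and \emph{unstable} if some eigenvalue has positive real part.
\end{definition}

The operator $L$ generates an analytic semigroup and has compact resolvent. For smooth $f$, the two notions therefore imply local exponential stability and Lyapunov instability, respectively~\cite[Section~5.1]{Henry}. Weighted Euclidean norms, as in~\cite{CJB}, add no generality here, since a linear change of the species variables preserves the form of~\eqref{eq:rd}.

We consider two assumptions. The second concerns only $m\in\{2,3\}$.
\begin{enumerate}[label=(A\arabic*)]
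\item $\lambda_2<\lambda_3$.
\item The set $Z=\{x\in\Ob:\nabla\phi(x)=0\}$ is finite, and $|\nabla\phi|\ge c\dist(\cdot,Z)^\ell$ on $\Ob$, with some $\ell\ge1$ if $m=2$ and with $\ell=1$ if $m=3$.
\end{enumerate}
By the Neumann condition, $Z$ contains every maximum point of $\phi$, including those on $\partial\Omega$. Assumption (A2) holds with $\ell=1$ if the Hessian of $\phi$ is invertible at each point of $Z$.

\begin{lemma}[Admissible domains]\label{lem:domains}
A simply connected planar domain with analytic boundary that satisfies (A1) also satisfies (A2). For $m\in\{2,3\}$, both assumptions hold on the ellipsoid with semi-axes $1+s,1,\dots,1$, for all small $s>0$.
\end{lemma}

We prove this lemma in the Appendix.

\section{Instability of patterns with few species}\label{sec:lower}

Let $u$ be a pattern and let~\eqref{eq:excess} hold with $\eps>0$. Write
\[
a=\lambda+\eps,\qquad V(x)=aI_n-Df(u(x)),\qquad H=A+V,
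\]
so that $L=a-H$. Since $V+V^\top\succeq0$, we have $\|e^{-tH}\|\le1$. We bound from both sides the time at which this norm falls to $1/2$.

The upper bound is an analogue of the resolvent estimates, linear in $n$, that Davies and Simon~\cite{DS} prove for $n\times n$ contractions.

\begin{lemma}[Length of transients]\label{lem:decay}
If every eigenvalue of $H$ has real part at least $\lambda$, then $\|e^{-tH}\|\le1/2$ for some $t\le Cn$.
\end{lemma}
\begin{proof}
Each matrix $e^{-tV(x)}$ is nonexpansive. The Trotter product formula and (F1) give, almost everywhere,
\[
|e^{-H/2}w|\le e^{-A/2}|w|\le C\|w\|.
\]
Hence, for any finite orthonormal family $(w_j)$ and any component $i$, we have $\sum_j|(e^{-H/2}w_j)_i|^2\le C$ almost everywhere. So the squared Hilbert--Schmidt norm of $e^{-H/2}$ is at most $Cn$, and $S=e^{-H}$ satisfies $\|S\|_{\rm tr}\le Cn$.

By the spectral mapping theorem for eigenvalues, the eigenvalues $s_j$ of $S$ satisfy $|s_j|\le e^{-\lambda}$. For $|\zeta|\le e^{\lambda/2}$ we have $|\zeta s_j|\le e^{-\lambda/2}<1$, and therefore $|1-\zeta s_j|\ge e^{-C|s_j|}$. Now (F3) gives $\|(I-\zeta S)^{-1}\|\le e^{Cn}$ on this disc. Cauchy's estimate for the Taylor coefficients yields $\|S^k\|\le e^{Cn-k\lambda/2}$ for all $k$.
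\end{proof}

The lower bound does not involve $n$. As in~\cite{CH,Matano}, we test the linearization on a derivative of the pattern. We choose the direction of differentiation so that this derivative is almost constant.

\begin{theorem}[Transient growth and instability]\label{thm:lower}
Let $m\in\{2,3\}$ and assume (A1) and (A2). There are $c,\eps_0>0$, depending only on $\Omega$, with the following property. If $f\in C^1(\R^n;\R^n)$ satisfies~\eqref{eq:excess} with $0<\eps\le\eps_0$, and $u$ is a pattern, then
\begin{enumerate}
\item $\|e^{tL}\|\ge\frac12e^{\lambda_2t}$ for $0\le t\le c\,\N_m(\eps)$;
\item $u$ is unstable if $n<c\,\N_m(\eps)$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to prove
\begin{equation}\label{eq:claim}
\|e^{-tH}\|\le1/2\quad\Longrightarrow\quad t\ge c\,\N_m(\eps).
\end{equation}
Indeed, after decreasing $c$, statement (i) follows from $e^{tL}=e^{at}e^{-tH}$. If $u$ is not unstable, then Lemma~\ref{lem:decay} applies, and~\eqref{eq:claim} gives (ii). So assume $\|e^{-tH}\|\le1/2$. Then $H^{-1}=\int_0^\infty e^{-sH}ds$ exists and has norm at most $T:=2t$.

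\emph{Step 1: the shape of the pattern.} Integration by parts and~\eqref{eq:excess} give
\[
\|\Delta u\|^2=-\ip{\Delta u}{f(u)}=\sum_i\ip{\partial_iu}{Df(u)\partial_iu}\le a\|\nabla u\|^2,
\]
that is,
\begin{equation}\label{eq:modes}
\sum_{k\ge3}\lambda_k(\lambda_k-a)|u^{(k)}|^2\le\lambda\eps|u^{(2)}|^2 .
\end{equation}
Take $\eps_0\le\min\{1,(\lambda_3-\lambda)/2\}$, so that $\lambda_k-a\ge c\lambda_k$ for $k\ge3$. Since $u$ is nonconstant, $u^{(2)}\ne0$. By~\eqref{eq:modes} and (F2),
\[
U:=\frac{u-u^{(1)}}{|u^{(2)}|}=p\,\phi+R,\qquad p\in\R^n,\quad|p|=1,\quad\|R\|_{H^2}\le C\sqrt\eps .
\]
The function $g=(\Delta+a)U=\eps p\phi+(\Delta+a)R$ satisfies $\|g\|\le C\sqrt\eps$. The steady state equation shows that $g\in C^1(\Ob)$ and $\partial_ig=V\partial_iU$.

\emph{Step 2: a test function.} Let $\chi:\Ob\to[0,1]$ be Lipschitz and vanish near $Z$. Define
\[
X=\chi\,\frac{\nabla\phi}{|\nabla\phi|^2},\qquad w=(X\cdot\nabla)U=\chi p+(X\cdot\nabla)R,\qquad Y=\|X\|_\infty+\|\nabla X\|_3 .
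\]
H\"older's inequality and $\|\nabla R\|_6\le C\|R\|_{H^2}$ give $\|w-\chi p\|_{H^1}\le CY\sqrt\eps$. Moreover, $Vw=(X\cdot\nabla)g$, and $X\cdot\nu=0$ on $\partial\Omega$.

Regard $p$ as a constant function, and let $v=(H^*)^{-1}p$, which is real. Then $\|v\|\le T$ and $\|\nabla v\|^2\le\ip{H^*v}{v}\le T$. Integrating by parts,
\[
\ip pw=\ip{\nabla v}{\nabla w}+\ip v{Vw}
=\ip{\nabla v}{\nabla w}-\ip{(X\cdot\nabla)v+(\dv X)v}{g}.
\]
We split $v$ into its mean and its mean-zero part, and use (F2), to obtain
\[
\|(X\cdot\nabla)v+(\dv X)v\|\le C\big(Y\sqrt T+T\|\nabla X\|\big).
\]
Together these estimates give
\begin{equation}\label{eq:master}
\int\chi\le\sqrt T\,\|\nabla\chi\|+C\sqrt\eps\,\Big(Y(1+\sqrt T)+T\|\nabla X\|\Big).
\end{equation}

\emph{Step 3: the cutoff.} Let $\varrho=\dist(\cdot,Z)$. In both cases below, $\int\chi\ge1/2$ when $\eps_0$ is small.

If $m=3$, take $r=\eps^{1/3}$ and $\chi=\min\{1,(\varrho/r-1)_+\}$. Then $\|\nabla\chi\|^2\le Cr$. The field $X$ vanishes where $\varrho\le r$, and elsewhere $|X|\le C/\varrho$ and $|\nabla X|\le C/\varrho^2$. Hence $Y\le C/r$ and $\|\nabla X\|\le Cr^{-1/2}$. Inequality~\eqref{eq:master} becomes
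\[
\tfrac12\le C\big(\sqrt{rT}+\sqrt r+rT\big),
\]
so $T\ge c/r=c\,\eps^{-1/3}$ for small $\eps_0$.

If $m=2$, take $r=\eps^{1/(8\ell)}$ and $\chi=\min\{1,\,2(\log(\varrho/r))_+/\log(1/r)\}$. Then $\|\nabla\chi\|^2\le C/\log(1/\eps)$ and $|X|+|\nabla X|\le Cr^{-2\ell}=C\eps^{-1/4}$. Inequality~\eqref{eq:master} gives
\[
\tfrac12\le C\sqrt{T/\log(1/\eps)}+C\eps^{1/4}(1+T),
\]
so $T\ge c\log(1/\eps)$ for small $\eps_0$. This proves~\eqref{eq:claim}.
\end{proof}

\section{Construction of stable patterns}\label{sec:upper}

\begin{theorem}[Stable patterns near the threshold]\label{thm:upper}
Let $m\ge1$ and assume (A1). For every sufficiently small $\eps>0$, there are $n\le C\N_m(\eps)$, a matrix $J\in\R^{n\times n}$ and numbers $\beta_0,\beta_1,h>0$ such that
\begin{equation}\label{eq:form}
f(y)=Jy+\big(\beta_0-\beta_1e^{y_1/h}\big)(1,0,\dots,0)^\top
\end{equation}
satisfies~\eqref{eq:excess} and system~\eqref{eq:rd} has a stable pattern.
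\end{theorem}

The idea is as follows. The first component of the pattern is close to $\phi$, so the exponential term acts mainly near the maximum of $\phi$. Its derivative has a small mean $\kappa$, while the term itself has the much smaller mean $h\kappa$. The excess $\eps$ is determined by the smaller quantity. The derivative acts on the spatial mean of a perturbation as a rank-one feedback of size $\kappa$. For a suitable nonnormal matrix of size about $1/\kappa$, such a feedback moves the whole spectrum by a distance of order one. This sensitivity also means that errors cannot be neglected, so we place the eigenvalues exactly, by a fixed point argument.

Throughout this section, $\delta\in(0,1/4]$ is a small number, to be fixed in terms of $\Omega$ only. The constants $c,C$ do not depend on $\delta$. For $0<h\le\delta$, set
\begin{equation}\label{eq:param}
\Lambda=\int_0^1\max\{t,h\}^{-m/2}dt\ \ge1,\qquad \kappa=\frac\delta\Lambda\le\delta,\qquad d=\Big\lceil\frac1{\delta\kappa}\Big\rceil,\qquad n=2d .
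\end{equation}
The unknowns of the fixed point problem range over the closed convex set
\[
\mathcal K=\big\{(\xi,\sigma,\alpha)\in C(\Ob;\R)\times\R^n\times\R:\ \|\xi\|_\infty\le1,\ |\sigma|\le\sqrt\delta,\ |\alpha-1|\le\tfrac12\big\}.
\]
All estimates below are uniform on $\mathcal K$ and hold for sufficiently small $\delta$.

\subsection{A concentrated potential}

Let $\Pi$ be the orthogonal projection onto $\{1,\phi\}^\perp$, and define
\[
q=\alpha\kappa\,\frac{e^{\phi/h+\xi}}{\int e^{\phi/h+\xi}},\qquad\text{so that}\quad q>0,\quad\int q=\alpha\kappa .
\]

\begin{lemma}[Estimates for the potential]\label{lem:q}
There is $c_0\in(0,1]$, depending only on $\Omega$, such that
\begin{enumerate}
\item $c_0\kappa\le\int q\phi^2\le C\kappa$;
\item $\int_0^\infty e^{(\lambda+\lambda_3)t/2}\,\|e^{-tA}\Pi q\|_\infty\,dt\le C\delta$;
\item $\|q^{1/2}(A+1)^{-1}q^{1/2}\|\le C\delta$.
\end{enumerate}
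\end{lemma}
\begin{proof}
Put $\rho_h=e^{\phi/h}/\int e^{\phi/h}$, so that $c\kappa\rho_h\le q\le C\kappa\rho_h$. The function $\beta\mapsto\int\phi e^{\beta\phi}/\int e^{\beta\phi}$ vanishes at $0$ and is strictly increasing, since its derivative is a variance. Thus $\int\rho_h\phi^2\ge(\int\rho_h\phi)^2\ge(\int\rho_1\phi)^2>0$. Since $\phi$ is bounded, this proves (i).

At a maximum point $x_0$ of $\phi$ the gradient vanishes. So $\phi\ge\phi(x_0)-Ch$ on the part of $\Omega$ within distance $\sqrt h$ of $x_0$, which has measure at least $ch^{m/2}$. Hence $\|q\|_\infty\le C\kappa h^{-m/2}$, and (F1) gives
\begin{equation}\label{eq:heatq}
\|e^{-tA}q\|_\infty\le C\kappa\max\{t,h\}^{-m/2}\qquad(0<t\le1).
\end{equation}
The same bound holds for $\Pi q$, because $\|q-\Pi q\|_\infty\le C\kappa$. For $t\ge1$, the factorization $e^{-tA}\Pi=e^{-A/2}e^{-(t-1)A}\Pi e^{-A/2}$ gives $\|e^{-tA}\Pi q\|_\infty\le C\kappa e^{-\lambda_3t}$. Since $\kappa\Lambda=\delta$, statement (ii) follows from (A1).

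Finally, \eqref{eq:heatq} and (F1) give $\|(A+1)^{-1}q\|_\infty\le\int_0^\infty e^{-t}\|e^{-tA}q\|_\infty dt\le C\delta$. The operator in (iii) has a nonnegative symmetric kernel, so the Schur test with the positive function $q^{1/2}$ proves (iii).
\end{proof}

\subsection{The linear part of the reaction}

Consider the filled ellipse and its union with its complex conjugate,
\[
\mathcal E=\Big\{x+iy:\ \frac{(x-2\lambda)^2}{(2\lambda)^2}+\frac{(y-x)^2}{(\lambda/4)^2}\le1\Big\},\qquad \V=\mathcal E\cup\{\bar z:z\in\mathcal E\}.
\]
The ellipse has center $2\lambda(1+i)$, and $0$ lies on its boundary. Moreover,
\begin{equation}\label{eq:V}
\re z\ge0\quad\text{and}\quad\big|\re z-|\imag z|\big|\le\lambda/4\qquad\text{for }z\in\V .
\end{equation}
Thus $\V$ is a thin V-shaped set. It is disjoint from its translates by the $\lambda_k$, $k\ge2$, which will let us treat the spatial modes one at a time. The next lemma uses the well-known gap between the spectrum and the pseudospectrum of triangular Toeplitz matrices~\cite{RT}.

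\begin{lemma}[A nonnormal matrix]\label{lem:K}
There are a real matrix $K$ on $\R^n=\R^d\otimes\R^2$ and a unit vector $v\in\R^d$ such that, with $b_1=v\otimes(1,0)^\top$ and $b_2=v\otimes(0,1)^\top$,
\begin{enumerate}
\item $K+K^\top\succeq0$, and $\|(K-z)^{-1}\|\le1/\dist(z,\V)$ for $z\notin\V$;
\item $K$ is block lower triangular, and its $2\times2$ diagonal blocks are normal with eigenvalues $2\lambda(1\pm i)$;
\item $|Kb_j|+|K^\top b_j|\le C/d\le C\delta\kappa$ for $j=1,2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Psi$ be a conformal map of the unit disc onto the interior of $\mathcal E$ with $\Psi(0)=2\lambda(1+i)$. Since $\partial\mathcal E$ is analytic, $\Psi$ extends holomorphically across the unit circle. After a rotation of the disc, $\Psi(1)=0$. So $\Psi(\zeta)=(\zeta-1)\Psi_1(\zeta)$, where the Taylor coefficients of $\Psi_1$ are absolutely summable.

Let $N$ be the nilpotent lower shift on $\Cc^d$. For a unit vector $x\in\Cc^d$,
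\[
\ip x{\Psi(N)x}=\frac1{2\pi}\int_0^{2\pi}\Psi(e^{it})\Big|\sum_jx_je^{ijt}\Big|^2dt\in\mathcal E,
\]
by convexity. Hence $\|(\Psi(N)-z)^{-1}\|\le1/\dist(z,\mathcal E)$ for $z\notin\mathcal E$. Let $K$ be $\Psi(N)$ viewed as a real-linear map of $\Cc^d=\R^d\otimes\R^2$. Its complexification is unitarily equivalent to the direct sum of $\Psi(N)$ and its entrywise conjugate. This proves (i), and (ii) holds because $\Psi(N)$ is lower triangular with diagonal entries $\Psi(0)$.

Let $v_j$ be proportional to $\sin(\pi j/(d+1))$, $1\le j\le d$. Then $|(N-I)v|$ and $|(N^\top-I)v|$ are at most $\pi/(d+1)$. Since $\|\Psi_1(N)\|\le C$, we get $|\Psi(N)v|+|\Psi(N)^*v|\le C/d$. The vectors $b_1,b_2$ correspond to $v,iv$, so (iii) follows.
\end{proof}

Now define
\begin{equation}\label{eq:MB}
M_*=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad M=K+\kappa\,I_d\otimes M_*,\qquad B=M-\kappa\,b_1(\alpha b_1+\sigma)^\top .
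\end{equation}
The matrix $M$ does not depend on the unknowns. We have $\frac13I\preceq M_*\preceq3I$ and $M_*\succeq\diag(1,0)$, so $I_d\otimes M_*\succeq b_1b_1^\top$. By Lemma~\ref{lem:K}(ii), $M$ is block triangular and
\begin{equation}\label{eq:specM}
\text{every eigenvalue of $M$ is within $3\kappa$ of $2\lambda(1+i)$ or $2\lambda(1-i)$.}
\end{equation}
Both $M$ and $B$ are within $5\kappa$ of $K$ in norm. So Lemma~\ref{lem:K}(i) gives $\|e^{-tB}\|\le e^{5\kappa t}$ for $t\ge0$, and
\begin{equation}\label{eq:res}
\|(M-z)^{-1}\|,\ \|(B-z)^{-1}\|\le\frac2{\dist(z,\V)}\qquad\text{if }\dist(z,\V)\ge10\kappa .
\end{equation}

The next lemma is a passivity statement of the kind found in the Kalman--Yakubovich--Popov lemma. In our case the weight can be written down explicitly.

\begin{lemma}[Passivity]\label{lem:P}
There are $s\in\R$, $r\in b_1^\perp$ and a symmetric positive definite matrix $P$, all continuous in $(\sigma,\alpha)$, such that $s=\kappa(1-\alpha+O(\sqrt\delta))$ and $B_0=B-s\,b_1b_1^\top$ satisfies
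\[
B_0(b_1+r)=0,\qquad Pb_1=b_1,\qquad PB_0+B_0^\top P\succeq0 .
\]
\end{lemma}
\begin{proof}
Let $W=b_1^\perp$. The matrices $M$ and $B$ have the same compression $M_W$ to $W$, and $y^\top M_Wy\ge\kappa|y|^2/3$ for $y\in W$. In particular $\|M_W^{-1}\|\le3/\kappa$. Define $r,l\in W$ and $s$ by the block form on $\R b_1\oplus W$,
\[
B=\begin{pmatrix}B_{11}&-l^\top M_W\\-M_Wr&M_W\end{pmatrix},\qquad s=B_{11}-l^\top M_Wr .
\]
By~\eqref{eq:MB} and Lemma~\ref{lem:K}(iii), $B_{11}=\kappa(2-\alpha+O(\sqrt\delta))$, and each of the four vectors
\[
M_Wr,\qquad M_W^\top l,\qquad M_Wb_2,\qquad M_W^\top b_2
\]
equals $\kappa(b_2+O(\sqrt\delta))$. Consequently $r$ and $l$ both equal $b_2+O(\sqrt\delta)$, and $s$ has the stated form. For $\tau\in\R$ and $x\in W$,
\begin{equation}\label{eq:B0}
B_0(\tau b_1+x)=-\big(l^\top M_W(x-\tau r)\big)b_1+M_W(x-\tau r).
\end{equation}
In particular $B_0(b_1+r)=0$.

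On $W$, put $Q=I-rl^\top/(l^\top r)$ and $P_W=ll^\top/(l^\top r)+Q^\top Q$. Then $P_W$ is positive definite and $P_Wr=l$. Write $x\in W$ as $x=tr+y$, with $t=l^\top x/(l^\top r)$ and $y=Qx$. Since $l^\top y=0$, both $b_2^\top y$ and $r^\top y$ are $O(\sqrt\delta)|y|$. Also $l^\top M_Wx=\kappa t+O(\sqrt\delta\kappa)(|t|+|y|)$. Therefore
\begin{align*}
x^\top P_WM_Wx&=\Big(t-\frac{r^\top y}{l^\top r}\Big)l^\top M_Wx+y^\top M_Wy+t\,y^\top M_Wr\\
&\ge\kappa\big(t^2+\tfrac13|y|^2\big)-C\sqrt\delta\,\kappa\,(t^2+|y|^2)\ \ge0 .
\end{align*}
Let $P=1\oplus P_W$. By~\eqref{eq:B0} and $P_Wr=l$,
\[
(\tau b_1+x)^\top PB_0(\tau b_1+x)=(x-\tau r)^\top P_WM_W(x-\tau r)\ge0 .\qedhere
\]
\end{proof}

\subsection{Reduction to one spatial mode}

The linearization at our pattern will be $\lambda-\mathcal H$, where
\[
\mathcal H=A+B+q\,b_1b_1^\top .
\]
We reduce its eigenvalue problem to an $n\times n$ problem by the standard Birman--Schwinger and Schur complement arguments. Define
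\[
D_0=\{z:\dist(z,\V)\le\lambda/16\},\quad D_1=\{z:\dist(z,\V)<\lambda/8\},\quad D_2=\{z:\re z\le\lambda\}\setminus D_0 .
\]

\begin{lemma}[Reduction]\label{lem:red}
For $j=1,2$ there is a function $\Sigma_j:D_j\to\Cc$ such that
\begin{enumerate}
\item $|\Sigma_j(z)-\int q\phi_j^2|\le C\delta\kappa$ on $D_j$;
\item if $z\in D_j$ is an eigenvalue of $\mathcal H$, then $B+\lambda_j-z+\Sigma_j(z)b_1b_1^\top$ is singular.
\end{enumerate}
Moreover, $\Sigma_1$ is holomorphic, satisfies $\Sigma_1(\bar z)=\overline{\Sigma_1(z)}$, and is jointly continuous in $z$ and $(\xi,\sigma,\alpha)$.
\end{lemma}
\begin{proof}
We first check that
\begin{equation}\label{eq:sep}
\dist(z-\lambda_k,\V)\ge c(1+\lambda_k)\qquad\text{for }z\in D_j,\ k\ne j .
\end{equation}
The function $\omega(z)=\re z-|\imag z|$ is $2$-Lipschitz. For $z\in D_1$ and $k\ge2$, property~\eqref{eq:V} gives $\omega(z-\lambda_k)\le\lambda/2-\lambda_k$, while $\omega\ge-\lambda/4$ on $\V$. So the distance is at least $\lambda_k/8$. For $z\in D_2$, it is at least $\lambda/16$ if $k=1$, and at least $\lambda_k-\lambda$ if $k\ge3$. By (A1), this proves~\eqref{eq:sep}.

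By~\eqref{eq:res} and~\eqref{eq:sep}, $\|(B+\lambda_k-z)^{-1}\|\le C/(1+\lambda_k)$ for these $z$ and $k$. Let $G_j(z)$ be the operator on scalar functions defined by $G_j\phi_j=0$ and
\[
G_j\phi_k=\big(b_1^\top(B+\lambda_k-z)^{-1}b_1\big)\phi_k\qquad(k\ne j).
\]
It factors as $(A+1)^{-1/2}E(A+1)^{-1/2}$ with $\|E\|\le C$. By Lemma~\ref{lem:q}(iii), $T_j=q^{1/2}G_jq^{1/2}$ has norm at most $C\delta\le1/2$. Define
\[
\Sigma_j(z)=\ip{q^{1/2}\phi_j}{(I+T_j(z))^{-1}q^{1/2}\phi_j}.
\]
Since $\|q^{1/2}\phi_j\|^2\le C\kappa$, the Neumann series gives (i) and the stated properties of $\Sigma_1$.

Suppose $\mathcal Hw=zw$ with $w\ne0$, and put $y=b_1^\top w$. For every $k$,
\begin{equation}\label{eq:modek}
(B+\lambda_k-z)w^{(k)}+\ip{\phi_k}{qy}\,b_1=0 .
\end{equation}
The equations with $k\ne j$ give $y=(b_1^\top w^{(j)})\phi_j-G_j(qy)$, and hence
\[
q^{1/2}y=(b_1^\top w^{(j)})\,(I+T_j)^{-1}q^{1/2}\phi_j .
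\]
If $w^{(j)}$ were zero, then $qy=0$, and~\eqref{eq:modek} would force $w=0$. So $w^{(j)}\ne0$. Equation~\eqref{eq:modek} with $k=j$ now reads $(B+\lambda_j-z+\Sigma_j(z)b_1b_1^\top)w^{(j)}=0$.
\end{proof}

Fix a cycle $\gamma$ in $D_1\setminus D_0$, depending only on $\lambda$, that winds once around each point of $D_0$ and around no point outside $D_1$. By~\eqref{eq:specM}, the spectrum of $M$ lies in $D_0$. For $F$ holomorphic on $D_1$, the holomorphic functional calculus and~\eqref{eq:res} give
\begin{equation}\label{eq:calc}
F(M)=\frac1{2\pi i}\oint_\gamma F(\zeta)(\zeta-M)^{-1}d\zeta,\qquad\|F(M)\|\le C\max_\gamma|F| .
\end{equation}
The matrix $\Sigma_1(M)$ is real, because $M$ is real and $\Sigma_1(\bar z)=\overline{\Sigma_1(z)}$.

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Step 1: the fixed point.} For $(\xi,\sigma,\alpha)\in\mathcal K$, put
\[
U=-\int_0^\infty\big(e^{-t(A-\lambda)}\Pi q\big)\,e^{-tB}b_1\,dt,\qquad\theta=h\int q\phi .
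\]
For small $\delta$ we have $5\kappa\le(\lambda_3-\lambda)/2$. So Lemma~\ref{lem:q}(ii) gives $\|U\|_\infty\le C\delta$, and $U$ solves the Neumann problem
\begin{equation}\label{eq:U}
(A-\lambda+B)U=-(\Pi q)\,b_1 .
\end{equation}
Also $|\theta|\le Ch\kappa\le C\delta\kappa$. With $s$ from Lemma~\ref{lem:P}, define a map on $\mathcal K$ by
\[
\xi^+=b_1^\top U,\qquad
\sigma^+=\big(\kappa^{-1}\Sigma_1(M)-\alpha I\big)^\top b_1,\qquad
\alpha^+=\alpha+\frac{s+\theta}\kappa .
\]
We have $\|\xi^+\|_\infty\le C\delta$ and $\alpha^+=1+O(\sqrt\delta)$. Since $\int q\phi_1^2=\alpha\kappa$, Lemma~\ref{lem:red}(i) and~\eqref{eq:calc} give $|\sigma^+|\le C\delta$. So, for small $\delta$, the map sends $\mathcal K$ into itself.

The map is continuous. For fixed $h$, equation~\eqref{eq:U} bounds $AU$ in $L^\infty$ uniformly on $\mathcal K$. By elliptic regularity, the image of the map is then relatively compact. Schauder's theorem provides a fixed point, at which
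\begin{equation}\label{eq:fixed}
\xi=b_1^\top U,\qquad B=M-b_1b_1^\top\Sigma_1(M),\qquad s=-\theta,\qquad\alpha=1+O(\sqrt\delta).
\end{equation}

\emph{Step 2: the pattern.} With $r$ from Lemma~\ref{lem:P}, define
\[
u=(b_1+r)\phi+hU,\qquad\psi(t)=\frac{\alpha\kappa h\,e^{t/h}}{\int e^{\phi/h+\xi}},\qquad
f(y)=(\lambda-B)y+\big(\alpha\kappa h-\psi(b_1^\top y)\big)b_1 .
\]
Then $b_1^\top u=\phi+h\xi$, so $\psi(b_1^\top u)=hq$ and $\psi'(b_1^\top u)=q$. Lemma~\ref{lem:P} gives $B(b_1+r)=sb_1=-\theta b_1$. Using~\eqref{eq:U},
\[
(A-\lambda+B)u=-(\theta\phi+h\Pi q)\,b_1=-h(q-\alpha\kappa)\,b_1 .
\]
This is the equation $Au=f(u)$. The function $u$ is smooth by elliptic regularity, and it is nonconstant because $u^{(2)}=b_1+r\ne0$. Its linearization is $\lambda-\mathcal H$.

\emph{Step 3: stability.} Let $\re z\le\lambda$. We show that $z$ is not an eigenvalue of $\mathcal H$.

Suppose first that $z\in D_0$. The function $F_z(\zeta)=(\Sigma_1(\zeta)-\Sigma_1(z))/(\zeta-z)$ is holomorphic on $D_1$ and is $O(\kappa)$ on $\gamma$. By~\eqref{eq:fixed},
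\[
B-z+\Sigma_1(z)b_1b_1^\top=\big(I-b_1b_1^\top F_z(M)\big)(M-z).
\]
The first factor is invertible, since $\|F_z(M)\|\le C\kappa<1$ by~\eqref{eq:calc}. The second is invertible by~\eqref{eq:specM}. So Lemma~\ref{lem:red} with $j=1$ excludes $z$.

Otherwise $z\in D_2$. Observe that
\[
I_d\otimes M_*-(1-c_0)b_1b_1^\top\succeq c_0\,I_d\otimes M_*\succeq\frac{c_0}3I .
\]
We have $\re\Sigma_2(z)\ge(c_0-C\delta)\kappa$ by Lemmas~\ref{lem:q}(i) and~\ref{lem:red}(i). Since $K+K^\top\succeq0$, $|\sigma|\le\sqrt\delta$ and $\alpha=1+O(\sqrt\delta)$, every unit vector $x\in\Cc^n$ satisfies
\[
\re\ip x{\big(B+\lambda-z+\Sigma_2(z)b_1b_1^\top\big)x}\ge\kappa\Big(\frac{c_0}3-C\sqrt\delta\Big)>0 .
\]
So Lemma~\ref{lem:red} with $j=2$ excludes $z$, and the pattern is stable. This is the last smallness condition on $\delta$, which we now fix.

\emph{Step 4: the matrix measure.} We have $Df(y)-\lambda I=-B_0+(\theta-\psi'(b_1^\top y))b_1b_1^\top$ with $\psi'>0$. By Lemma~\ref{lem:P},
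\[
x^\top P\big(Df(y)-\lambda I\big)x\le|\theta|\,(b_1^\top x)^2\le|\theta|\,x^\top Px\qquad(x,y\in\R^n).
\]
Change the species variables by $P^{1/2}$, which is symmetric and fixes $b_1$. Then apply an orthogonal map that sends $b_1$ to $(1,0,\dots,0)^\top$. The new reaction has the form~\eqref{eq:form}, has a stable pattern, and satisfies~\eqref{eq:excess} with $|\theta|$ in place of $\eps$.

Since $\delta$ is now fixed, \eqref{eq:param} gives $|\theta|\le Ch/\Lambda$ and $n\le C\Lambda$ for every $h\in(0,\delta]$. Here $1\le\Lambda\le2$ if $m=1$, $\Lambda=1+\log(1/h)$ if $m=2$, and $h^{1-m/2}\le\Lambda\le3h^{1-m/2}$ if $m\ge3$. Choose $h=c\eps$ for $m\le2$ and $h=c\eps^{2/m}$ for $m\ge3$, with $c$ small. Then $|\theta|\le\eps$ and $n\le C\N_m(\eps)$. \qed

\section{Application to the partial contraction threshold}\label{sec:appl}

Let $\eps_n(\Omega)$ be the infimum of all $\eps$ for which some $f\in C^1(\R^n;\R^n)$ satisfies~\eqref{eq:excess} and gives~\eqref{eq:rd} a stable pattern, with $\inf\emptyset=\infty$. Partial contraction, or directly~\eqref{eq:modes}, gives $\eps_n(\Omega)\ge0$. Thus $\eps_n(\Omega)$ is the amount by which the condition of~\cite{Arcak,CJB} can be relaxed, for $n$ species with unit diffusion rates, while still excluding stable patterns.

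\begin{theorem}[Threshold for stable patterns]\label{thm:main}
Assume (A1). There are $c,C>0$, depending only on $\Omega$, such that for all sufficiently large $n$:
\begin{enumerate}
\item if $m=1$, then $\eps_n(\Omega)=0$;
\item if $m=2$ and (A2) holds, then $e^{-Cn}\le\eps_n(\Omega)\le e^{-cn}$;
\item if $m=3$ and (A2) holds, then $c\,n^{-3}\le\eps_n(\Omega)\le Cn^{-3}$;
\item if $m\ge4$, then $\eps_n(\Omega)\le Cn^{-m/(m-2)}$.
\end{enumerate}
The lower bounds in (ii) and (iii) hold for every $n\ge1$.
\end{theorem}
\begin{proof}
Take $\eps=e^{-Cn}$ if $m=2$ and $\eps=cn^{-3}$ if $m=3$. For $C$ large and $c$ small, Theorem~\ref{thm:lower}(ii) applies for every $n\ge1$, which gives the lower bounds. Appending an uncoupled species with reaction $-y_{n+1}$ preserves both~\eqref{eq:excess} and the existence of a stable pattern. So Theorem~\ref{thm:upper} gives $\eps_n(\Omega)\le\eps$ whenever $\eps$ is small and $n\ge C\N_m(\eps)$. This gives the upper bounds.
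\end{proof}

\begin{remark}[About convexity and local contraction]\mbox{}
\begin{enumerate}
\item On a convex domain, $\eps_1(\Omega)=\infty$ by~\cite{CH,Matano}. Yet $\eps_n(\Omega)\to0$ whenever (A1) holds. So convexity gives no improvement of the threshold that is uniform in the number of species.
\item Under the hypotheses of Theorem~\ref{thm:lower}, suppose that $e^{tL}$ is nonexpansive in a norm $\|\cdot\|_*$ with $\|w\|\le\|w\|_*\le D\|w\|$. Statement (i) of that theorem forces $D\ge\frac12e^{c\N_m(\eps)}$, whatever the number of species. Any norm that certifies local contraction at such a pattern is therefore badly conditioned when $\eps$ is small.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:concl}

For equal diffusion rates on domains satisfying (A1) and (A2), stable steady patterns remain impossible slightly beyond the partial contraction threshold. The width of this margin decays exponentially with the number of species in dimension two, and like its inverse cube in dimension three. On an interval the margin vanishes once the number of species is large enough.

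For $m\ge4$ we have proved only an upper bound, and we do not claim that it is sharp. We have not treated a multiple $\lambda_2$, as on the ball, or attractors that depend on time.

\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:domains}}]
Let $\Omega$ be planar and simply connected, with analytic boundary. Then $\phi$ extends analytically to a neighborhood of $\Ob$, so $Z$ is a compact semianalytic set. If $Z$ is infinite, it contains an analytic arc. On a simply connected domain, a second Neumann eigenfunction has no interior arc of critical points~\cite[Proposition~14]{JuMo}. So $\nabla\phi$ vanishes on an arc of $\partial\Omega$, and by analyticity on all of $\partial\Omega$. A nonzero partial derivative of $\phi$ is then a Dirichlet eigenfunction with eigenvalue $\lambda_2$. This is impossible, since $\lambda_2$ is strictly less than the first Dirichlet eigenvalue~\cite{Polya}. Hence $Z$ is finite, and the \L{}ojasiewicz inequality gives (A2).

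Now consider the unit ball in dimension $m\in\{2,3\}$. Write $x=t\vartheta$ with $t=|x|$. The second eigenspace has an orthonormal basis $\varphi_i=R(t)\vartheta_i$, $1\le i\le m$, where the Bessel profile $R$ satisfies $R(0)=0$, $R'>0$ on $[0,1)$, $R'(1)=0$ and $R''(1)<0$. Thus $\nabla\varphi_1$ vanishes only at the poles $\pm(1,0,\dots,0)$. There the Hessian is $\pm\diag(R''(1),-R(1),\dots,-R(1))$, which is invertible. Moreover,
\[
\partial_1\varphi_1=R'\vartheta_1^2+\frac Rt(1-\vartheta_1^2),\qquad\partial_1\varphi_i=\Big(R'-\frac Rt\Big)\vartheta_1\vartheta_i\quad(i\ge2).
\]
On the sphere, the mean of $\vartheta_1^4$ is three times that of $\vartheta_1^2\vartheta_i^2$, and $1-\vartheta_1^2\ge\vartheta_i^2$. Since $R'$ and $R/t$ are positive inside the ball, it follows that $\|\partial_1\varphi_1\|>\|\partial_1\varphi_i\|$ for $i\ge2$.

Pull the ellipsoid back to the ball. Its Dirichlet form becomes $(1+s)^{-2}\|\partial_1w\|^2+\sum_{i\ge2}\|\partial_iw\|^2$. By parity, the first-order perturbation is diagonal in the basis $(\varphi_i)$. So the second eigenvalue of the ball splits, with shifts $-2s\|\partial_1\varphi_i\|^2+O(s^2)$. For small $s>0$ the lowest branch is simple, which is (A1). Up to sign, its eigenfunction tends to $\varphi_1$ as $s\to0$, in $L^2$ and then, by Schauder estimates, in $C^2$ of the closed ball. Its critical points therefore lie near the poles and have invertible Hessian, which gives (A2).
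\end{proof}

\end{document}
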